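# Sharp Smoothness Bounds for Unconstrained Optimization Reformulations of the Generalized Nash Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the linear independence constraint qualification (LICQ), von Heusinger and Kanzow obtained SC¹ reformulations of the jointly convex generalized Nash equilibrium problem from the Nikaido-Isoda function $\Psi$. We determine how much smoother an unconstrained reformulation can be. Say that a merit function has order $k$ if its value at $x$ is determined by $\Psi(x,\cdot)$ and its first $k$ derivatives with respect to $x$. Consider $C^\infty$ games on a strategy set which is given by $C^\infty$ convex inequalities, satisfies LICQ, and is not a Cartesian product. We show that merit functions of order $k$ can be $C^{k+1,1}$ for all games and grow quadratically at all normalized equilibria where the game Jacobian is positive definite. If Hölder smoothness $s>k+2$ is required for all games, the best possible growth exponent is exactly $\min\{s,4\}$. The lower bound makes no assumption on how the merit function depends on its data. If this dependence is continuous in $C^{k+2}$, quadratic growth is already impossible in the class $C^{k+2}$.

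**Key Words:** Generalized Nash equilibrium, Nikaido-Isoda function, merit function, strict complementarity, error bound, lower bound, Newton's method.

## 1 Introduction

In [8], von Heusinger and Kanzow proved under LICQ that their optimization reformulations [7] of the generalized Nash equilibrium problem (GNEP) have SC¹ objective functions, that is, objective functions with a semismooth gradient. Second derivatives need not exist. We ask whether a better construction could supply them, and at what price.

Let there be $N\ge2$ players, where player $\nu$ chooses the block $x^\nu$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ so as to minimize $\theta_\nu(x)$. All players share the strategy set
$$X=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\}.$$
The blocks and the set $X$ are fixed, while the *game* $\theta=(\theta_1,\dots,\theta_N)$ ranges over all tuples allowed by the following standing assumption.

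**Assumption 1.1** *(a) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is $C^\infty$ and convex in $x^\nu$.*

*(b) Each $g_i:\mathbb R^n\to\mathbb R$ is $C^\infty$ and convex, and $X\neq\emptyset$.*

The Nikaido-Isoda function
$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x^\nu,x^{-\nu})-\theta_\nu(y^\nu,x^{-\nu})\big]$$
records the gains from all unilateral deviations from $x$. By an *equilibrium* we always mean a normalized Nash equilibrium, i.e., a point $x^*\in X$ with $\sup_{y\in X}\Psi(x^*,y)=0$. The unconstrained merit function of [7, 8] is
$$V_{\alpha\beta}:=V_\alpha-V_\beta\quad(0<\alpha<\beta),\qquad V_\gamma(x):=\max_{y\in X}\Big[\Psi(x,y)-\frac\gamma2\|x-y\|^2\Big].$$
It is nonnegative and vanishes exactly at the equilibria.

Smoothness alone is easy to achieve by flattening such a function near its zeros. Newton's method, however, also needs quadratic growth. We therefore ask for a bound $V(x)\ge c\|x-x^*\|^\kappa$ near every equilibrium at which the game Jacobian is positive definite. We allow $V(x)$ to be an arbitrary function of $x$ and of the functions $\partial_x^\alpha\Psi(x,\cdot)$, $|\alpha|\le k$, and we require Hölder smoothness $s$ for every game. If $X$ satisfies LICQ and is not a Cartesian product, the best possible exponent turns out to be
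$$\kappa(k,s)=\begin{cases}2,&2\le s\le k+2,\\ \min\{s,4\},&s>k+2.\end{cases}\tag{1}$$
Here $s=k+2$ stands for $C^{k+1,1}$. Since $V_{\alpha\beta}$ has $k=0$, its Hölder class $C^{1,1}$ is optimal for the information it uses. Each further derivative of the data buys exactly one further order of smoothness.

Later work on this approach weakened LICQ to the constant rank condition for a fixed point formulation [9], and studied first-order differentiability in more general games [6]. The closest earlier results known to us concern complementarity problems. An equation built from a differentiable NCP-function has a singular Jacobian at solutions that violate strict complementarity, see Kanzow and Kleinmichel [12] and [4, Section 9.1]. Izmailov and Solodov [10] showed that such equations can still give square-root error bounds, which corresponds to the exponent 4 in (1).

The known singularity argument applies the chain rule to a differentiable formula. It does not cover nonsmooth formulas that happen to give a smooth function for each game, for instance by identifying the active constraints as in [2]. This distinction matters: for $k\ge1$ we construct $C^2$ merit functions with positive definite Hessians at degenerate equilibria. Our lower bound uses a different argument, namely a cancellation among the merit functions of $2^{k+3}$ neighbouring games.

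Section 2 fixes the class of reformulations and collects some tools. The lower bounds are proved in Section 3 and matched by constructions in Section 4. Section 5 draws the consequences for Newton's method, and Section 6 discusses the scope of the results.

Notation: For $s=l+\sigma$ with an integer $l$ and $\sigma\in(0,1]$, we write $\mathrm{Lip}^s=C^{l,\sigma}$ for the functions whose $l$th derivative is locally Hölder continuous with exponent $\sigma$. Thus $\mathrm{Lip}^2=C^{1,1}$. A possibly nonsymmetric matrix $M$ is positive definite if $d^TMd>0$ for $d\ne0$. The matrix $\nabla g_I$ has columns $\nabla g_i$, $i\in I$. Unit vectors are denoted by $e_i$, and $c,C$ are positive constants that may change from line to line. Finally, $E(t):=e^{-1/t}$ for $t>0$ and $E(t):=0$ otherwise.

## 2 Preliminaries

We begin with the class of merit functions under consideration.

**Definition 2.1** *Two games are* $k$-indistinguishable at $x$ *if their derivatives $\partial_x^\alpha\Psi(x,y)$ coincide for all $|\alpha|\le k$ and all $y\in\mathbb R^n$. A* reformulation of order $k$ *assigns to every game $\theta$ a function $V_\theta:\mathbb R^n\to[0,\infty)$ such that*

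*(a) the zeros of $V_\theta$ are the equilibria of $\theta$;*

*(b) $V_\theta(x)=V_{\tilde\theta}(x)$ whenever $\theta$ and $\tilde\theta$ are $k$-indistinguishable at $x$.*

*It is* of class $\mathrm{Lip}^s$ *if every $V_\theta$ belongs to $\mathrm{Lip}^s$. It is* $C^l$-continuous *if $\theta\mapsto V_\theta$ is continuous from $C^\infty$ to $C^l$, with uniform convergence of the derivatives on compact sets.*

Examples of order 0 are $V_{\alpha\beta}$ and the squared fixed point residual of [9]. Note that being of class $\mathrm{Lip}^s$ involves no continuity with respect to the game.

Put $F(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N=-\nabla_y\Psi(x,y)|_{y=x}$. By the chain rule, games that are $k$-indistinguishable at $x$ have the same derivatives of $F$ at $x$ up to order $k$. Consider the closed set
$$\Gamma:=\{(y,f)\in X\times\mathbb R^n\mid f^T(z-y)\ge0\ \ \forall z\in X\}.$$
We say that $x$ *solves* $\mathrm{VI}(G)$ if $(x,G(x))\in\Gamma$. Since $\Psi(x,\cdot)$ is concave and vanishes at $x$, the equilibria are the solutions of $\mathrm{VI}(F)$, cf. [3].

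**Definition 2.2** *An equilibrium $x^*$ is* regular *if $F'(x^*)$ is positive definite. A reformulation has* growth exponent $\kappa$ *if, for every game $\theta$ and every regular equilibrium $x^*$ of $\theta$, there is $c>0$ with $V_\theta(x)\ge c\|x-x^*\|^\kappa$ near $x^*$.*

Let $\delta$ be the distance to $\Gamma$ in $\mathbb R^{2n}$. By [14, Chapter VI, Theorem 2], there is a *regularized distance* $\rho\in C^\infty(\mathbb R^{2n}\setminus\Gamma)$ with
$$c\,\delta\le\rho\le C\delta,\qquad\|D^j\rho\|\le C_j\,\delta^{1-j}\quad(j\ge1).\tag{2}$$
We set $\rho=0$ on $\Gamma$. The next two lemmas are standard.

**Lemma 2.3** *We have $\rho^s\in\mathrm{Lip}^s$ for $s\ge2$, and $E\circ\rho\in C^\infty$.*

**Proof.** Let $s=l+\sigma$ and $u=\rho^s$. Outside $\Gamma$, (2) gives $\|D^ju\|\le C\delta^{s-j}$. By induction, the derivatives of order $j\le l$ exist and vanish on $\Gamma$. Take two points at distance $t$. If both lie within $2t$ of $\Gamma$, their values of $D^lu$ are $O(t^\sigma)$. Otherwise $\delta\ge t$ on the segment joining them, so $\|D^{l+1}u\|\le Ct^{\sigma-1}$ there. This proves the Hölder estimate. Every derivative of $E\circ\rho$ is $O(\delta^2)$ near $\Gamma$, so the same induction gives the second claim. □

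**Lemma 2.4** *Let $G$ be strongly monotone with modulus $\mu$ and Lipschitz with constant $L$ on the closed ball of radius $R$ about $\bar x$. Let $x^*$ in this ball solve $\mathrm{VI}(G)$. If $\|x-\bar x\|\le R/2$ and $\delta(x,G(x))\le R/2$, then*
$$\|x-x^*\|\le\Big(1+\frac{1+L}\mu\Big)\delta(x,G(x)).$$

**Proof.** Let $(y,f)\in\Gamma$ be nearest to $(x,G(x))$. Then $y$ lies in the ball, and $f^T(y-x^*)\le0\le G(x^*)^T(y-x^*)$. Hence
$$\mu\|y-x^*\|^2\le(G(y)-f)^T(y-x^*)\le(1+L)\,\delta(x,G(x))\,\|y-x^*\|.$$
The triangle inequality completes the proof. □

We also need a special case of Robinson's implicit function theorem [13, Theorem 2.1]. His strong regularity condition holds below because the linearized problem is strongly monotone. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $k$.

**Theorem 2.5** *Let $\bar P\in\mathcal P$, let $\bar x$ solve $\mathrm{VI}(\bar P)$, and let $\bar P'(\bar x)$ be positive definite. Then there are neighbourhoods $\mathcal N$ of $\bar P$ and $Y$ of $\bar x$ such that $\mathrm{VI}(P)$ has exactly one solution $S(P)$ in $Y$ for each $P\in\mathcal N$. Moreover, for some constant $L$,*
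$$\|S(\tilde P)-S(P)\|\le L\,\|\tilde P(S(P))-P(S(P))\|\qquad\forall P,\tilde P\in\mathcal N.\tag{3}$$

## 3 Lower Bounds for Smooth Reformulations

For $k=0$, the obstruction can be seen in two quadratic games.

**Example 3.1** Take three players with one variable each, let $\mathbf 1=(1,1,1)^T$, and let $X=\{x\mid\mathbf 1^Tx\le0\}$. A matrix $M$ with unit diagonal defines the game $\theta_\nu(x)=\frac12x_\nu^2+x_\nu\sum_{\mu\ne\nu}M_{\nu\mu}x_\mu$, for which
$$F(x)=Mx,\qquad\Psi(x,y)=\tfrac12\big(\|x\|^2-\|y\|^2\big)+(x-y)^T(M-I)x.$$
We compare the game of the identity matrix $I$ with that of the matrix $M$ below:
$$M=\begin{pmatrix}1&2&-2\\ \frac12&1&-\frac12\\0&0&1\end{pmatrix},\qquad u=\begin{pmatrix}-2\\1\\0\end{pmatrix},\qquad v=\begin{pmatrix}5\\-4\\-1\end{pmatrix}.$$
Let $V_I,V_M$ be their merit functions under some reformulation of order 0. Since $M\mathbf 1=\mathbf 1$, these functions agree on the line $\mathbb R\mathbf 1$.

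We have $Mu=0$, $\mathbf 1^Tu<0$, $Mv=-\mathbf 1$ and $\mathbf 1^Tv=0$. Hence the rays through $u$ and $v$ consist of equilibria of the game $M$. If $V_M$ is twice differentiable at 0, its positive semidefinite Hessian annihilates $u$ and $v$, and therefore $\mathbf 1=-3u-v$. It follows that $V_I(t\mathbf 1)=o(t^2)$, although 0 is a regular equilibrium of the game $I$. So quadratic growth of $V_I$ rules out twice differentiability of $V_M$.

One derivative already tells these two games apart, so the general case needs another idea. Let $x^*$ be a regular equilibrium at which LICQ holds. Let $I_0$ be its active set and $\lambda^*\ge0$ its multiplier, so that $F(x^*)+A\lambda^*=0$ with $A:=\nabla g_{I_0}(x^*)$. Put
$$I_{00}:=\{i\in I_0\mid\lambda_i^*=0\},\qquad M:=F'(x^*)+\sum_{i\in I_0}\lambda_i^*\nabla^2g_i(x^*).$$
The matrix $M$ is positive definite and $A$ has full column rank. For each $i\in I_0$, the system
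$$Md^i+Au^i=0,\qquad A^Td^i=e_i\tag{4}$$
therefore has a unique solution, and the vectors $d^i$ are linearly independent.

It is well known that solutions depend nonsmoothly on the data when strict complementarity fails, see, e.g., [1]. We need the following form of this fact.

**Lemma 3.2** *Suppose that $I_{00}=\{i\}$. Then there are a coordinate $p$, a vector $a$, a number $b\ne0$ and a Lipschitz curve $\xi$, defined near 0, such that $\xi(\tau)$ solves $\mathrm{VI}(F+\tau e_p)$ and*
$$\xi(\tau)=x^*+\tau a+\min\{0,b\tau\}\,d^i+O(\tau^2).\tag{5}$$

**Proof.** By the implicit function theorem, the system
$$F(x)+w+\nabla g_{I_0}(x)\lambda=0,\qquad g_{I_0}(x)=te_i$$
has a smooth solution $(x(w,t),\lambda(w,t))$ near $(x^*,\lambda^*)$ for small $(w,t)$. Its $t$-derivative at $(0,0)$ is $(d^i,u^i)$. By (4),
$$\partial_t\lambda_i(0,0)=-(d^i)^TMd^i<0.$$
Hence $\lambda_i(w,t)=0$ defines a smooth function $t(w)$ with $t(0)=0$. For $w=-\tau\nabla g_i(x^*)$ and $t=0$, the solution is $(x^*,\lambda^*+\tau e_i)$. Thus $\nabla_w\lambda_i(0,0)\ne0$, and we can choose $p$ with $b:=\partial t(0)/\partial w_p\ne0$.

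At $t=\min\{0,t(w)\}$ we have $g_i\le0$, $\lambda_i\ge0$ and $\lambda_ig_i=0$. For small $w$, the other multipliers stay positive and the constraints outside $I_0$ stay inactive. The KKT conditions therefore hold, and
$$\xi(\tau):=x\big(\tau e_p,\min\{0,t(\tau e_p)\}\big)$$
has the required properties. □

Let player $\nu$ control $x_p$, and let $x_q$ be any coordinate controlled by another player. For $h\in C^\infty(\mathbb R)$, let $\theta[h]$ be obtained by adding $x_ph(x_q)$ to $\theta_\nu$. This term is linear in $x^\nu$, so $\theta[h]$ is again a game. Its data are
$$F(x)+h(x_q)e_p\qquad\text{and}\qquad\Psi(x,y)+(x_p-y_p)h(x_q).\tag{6}$$
In particular, $\theta[h]$ and $\theta[\tilde h]$ are $k$-indistinguishable at $x$ if $h-\tilde h$ and its first $k$ derivatives vanish at $x_q$.

Let $\mathcal H$ be the space of univariate polynomials of degree at most $2k+1$. The next lemma is the core of both lower bounds.

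**Lemma 3.3** *Suppose that $I_{00}=\{i\}$, and let $V$ be a reformulation of order $k$. Assume that there are a closed ball $B$ about $x^*$ and a neighbourhood $\mathcal U$ of $0$ in $\mathcal H$ such that the functions $V_h:=V_{\theta[h]}$, $h\in\mathcal U$, form a relatively compact subset of $C^{k+2}(B)$. Then $\nabla^2V_\theta(x^*)d^i=0$.*

**Proof.** Translations preserve $\mathcal H$ and the form of (6), so let $x^*=0$. Write $H:=\nabla^2V_\theta(0)$.

*Step 1: $V_h\to V_0$ in $C^{k+2}(B)$ as $h\to0$.* The functions $V_h$, $h\in\mathcal U$, have a common Lipschitz constant $L$ on $B$. Fix an interior point $x$ of $B$ and $t>0$ with $x':=x+te_q\in B$. Hermite interpolation gives $\tilde h\in\mathcal H$, depending linearly on $h$, whose derivatives of order $0,\dots,k$ agree with those of $h$ at $x_q$ and vanish at $x_q+t$. Then
$$V_h(x)=V_{\tilde h}(x),\qquad V_{\tilde h}(x')=V_0(x').$$
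For small $h$ we have $\tilde h\in\mathcal U$, and hence $|V_h(x)-V_0(x)|\le2Lt$. Since $t$ is arbitrary, $V_h(x)\to V_0(x)$. Relative compactness turns this into convergence in $C^{k+2}(B)$.

*Step 2: an alternating sum of equilibria.* Let $r>0$ and $\varepsilon$ be small, with $\varepsilon b>0$. All constants below are independent of $r$ and $\varepsilon$. For $J\subseteq\{1,\dots,k+3\}$, define
$$h_J(t):=\varepsilon\Big[\sum_{j\in J}\Big(r-\frac tj\Big)^{k+1}-r^{k+1}\Big].$$
Its coefficients are $O(|\varepsilon|)$, so $h_J\in\mathcal U$. On $[-r,r]$ we have $|h_J|\le C|\varepsilon|r^{k+1}$ and $|h_J'|\le C|\varepsilon|r^k$.

Consequently, $x\mapsto\xi(h_J(x_q))$ maps the ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point $x_J$, which is an equilibrium of $\theta[h_J]$ by (6). It satisfies
$$\|x_J\|\le C|\varepsilon|r^{k+1},\qquad x_J=\xi(h_J(0))+O(\varepsilon^2r^{k+1}).$$
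Now insert $h_J(0)=\varepsilon r^{k+1}(|J|-1)$ into (5). We have $\sum_J(-1)^{|J|}(|J|-1)=0$, and the minimum in (5) is nonzero only for $J=\emptyset$. Therefore
$$\sum_J(-1)^{|J|}x_J=-\varepsilon b\,r^{k+1}d^i+O(\varepsilon^2r^{k+1}).\tag{7}$$

*Step 3: an alternating sum of merit functions.* Put $W:=\sum_J(-1)^{|J|}V_{h_J}$. For $j\notin J$, the games belonging to $J$ and $J\cup\{j\}$ are $k$-indistinguishable on the hyperplane $x_q=jr$. Pairing these terms shows that $W$ vanishes on each of the $k+3$ hyperplanes.

Let $v=e_q$ or $v=e_q+e_l$ with $l\ne q$. The function $w(t):=W(tv)$ has $k+3$ zeros in $[0,(k+3)r]$. By Rolle's theorem, each of $w',\dots,w^{(k+2)}$ has a zero in this interval. The derivatives $D^{k+2}V_h$, $h\in\mathcal U$, are equicontinuous. Hence $|w^{(k+2)}|\le\omega(r)$ on the interval, where $\omega(r)\to0$ as $r\to0$. Integrating $k+1$ times from the respective zeros gives $|w'(0)|\le C\omega(r)r^{k+1}$. Since the vectors $v$ form a basis,
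$$\|\nabla W(0)\|\le C\omega(r)\,r^{k+1}.\tag{8}$$

*Step 4: comparison.* Let $\eta:=\max_J\max_{\|x\|\le r}\|\nabla^2V_{h_J}(x)-H\|$. By Step 1, $\eta\to0$ as $(\varepsilon,r)\to0$. Since $x_J$ minimizes $V_{h_J}$, we have $\nabla V_{h_J}(x_J)=0$, and so
$$\nabla V_{h_J}(0)=-Hx_J+O(\eta|\varepsilon|r^{k+1}).$$
Taking the alternating sum and using (7) and (8), we obtain
$$\|Hd^i\|\le C\Big(\frac{\omega(r)}{|\varepsilon|}+\eta+|\varepsilon|\Big).$$
Letting first $r\to0$ and then $\varepsilon\to0$ proves the claim. □

Our first lower bound applies to every degenerate regular equilibrium. It includes standard Nash games, where $X$ is a product.

**Theorem 3.4** *Let $V$ be a $C^{k+2}$-continuous reformulation of order $k$. Let $x^*$ be a regular equilibrium of a game $\theta$, and let LICQ hold at $x^*$. Then $\nabla^2V_\theta(x^*)d^i=0$ for all $i\in I_{00}$. In particular,*
$$\operatorname{rank}\nabla^2V_\theta(x^*)\le n-|I_{00}|.$$

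**Proof.** If $I_{00}=\{i\}$, Lemma 3.3 applies because the continuous image of a closed ball in $\mathcal H$ is compact. In general, fix $i\in I_{00}$ and $\varepsilon>0$. Add linear terms to the functions $\theta_\nu$ so that $F$ becomes $F-\varepsilon\sum_{j\in I_{00}\setminus\{i\}}\nabla g_j(x^*)$. Then $x^*$ remains a regular equilibrium, and $i$ is its only active index with zero multiplier. Apply the first case and let $\varepsilon\to0$. Both the Hessian and the solution of (4) depend continuously on $\varepsilon$. □

The main result of this section drops all continuity assumptions at the cost of an arbitrarily small Hölder exponent. Its proof combines Lemma 3.3 with the classical method of condensation of singularities.

**Theorem 3.5** *Let LICQ hold at every point of $X$, and suppose that $X$ is not a Cartesian product of strategy sets of the individual players. Then there is a game $\theta^*$ with a sequence of regular equilibria $z^j$ having the following property. For every $k\ge0$, every $s>k+2$ and every reformulation $V$ of order $k$ and class $\mathrm{Lip}^s$, the matrix $\nabla^2V_{\theta^*}(z^j)$ is singular for all but finitely many $j$. For each such $j$, some unit vector $d$ satisfies*
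$$V_{\theta^*}(z^j+td)=O\big(|t|^{\min\{s,4\}}\big)\qquad(t\to0).\tag{9}$$

**Proof.** *Step 1: a shared constraint.* We claim that there is $\bar z\in X$ at which exactly one constraint $g_i$ is active and $\nabla g_i(\bar z)$ has nonzero entries in two different blocks.

Suppose not. If $g_i$ is active at $z\in X$, then by LICQ, $z$ is a limit of points of $X$ at which only $g_i$ is active. Thus every active gradient $\nabla g_i(z)$ is supported in a single block. By the KKT conditions for the projection onto $X$, the set $X$ is the intersection of the half-spaces $\{y\mid\nabla g_i(z)^T(y-z)\le0\}$ over all such pairs $(z,i)$. So $X$ is a product, a contradiction.

Assume that $\bar z=0$. There is a unit vector $v\perp\nabla g_i(0)$ with nonzero entries in two coordinates $q',q''$ of different players. Choose a smooth curve $z(t)$ in $\{g_i=0\}$ with $z(0)=0$ and $z'(0)=v$, parametrized so that $v^Tz(t)=t$.

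*Step 2: the game.* Let $\psi(t):=e^{-1/t^2}\sin^2(\pi/t)$, $\psi(0):=0$, and define near the origin
$$f_0(x):=\tfrac12\|x-z(v^Tx)\|^2+\psi(v^Tx).$$
Its quadratic Taylor polynomial at 0 is $f_2(x)=\frac12x^T(I-vv^T)x$. Every block of $v$ has norm less than one, so the diagonal blocks of $I-vv^T$ are positive definite. Take a smooth, compactly supported $\chi$ that equals one near 0, and put
$$f(x):=f_2(x)+\chi(x/\eta)\big(f_0(x)-f_2(x)\big).$$
Then $\nabla^2f=I-vv^T+O(\eta)$ uniformly on $\mathbb R^n$. For small $\eta$, setting $\theta^*_\nu:=f$ for all $\nu$ therefore defines a game, with $F=\nabla f$.

For large $j$, the point $z^j:=z(1/j)$ belongs to $X$, only $g_i$ is active there, and $\nabla f(z^j)=0$. Moreover,
$$d^T\nabla^2f(z^j)d=\|d-z'(1/j)\,v^Td\|^2+\psi''(1/j)(v^Td)^2>0\qquad(d\ne0).$$
After discarding finitely many indices, each $z^j$ is thus a regular equilibrium with $I_{00}=\{i\}$, and the sequences $z^j_{q'}$ and $z^j_{q''}$ are strictly monotone.

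Choose radii $r_j\to0$ such that, for each $q\in\{q',q''\}$, the intervals $[z_q^j-2r_j,z_q^j+2r_j]$ are pairwise disjoint. Let $B_j$ be the closed ball of radius $r_j$ about $z^j$.

*Step 3: singularity.* Put $\sigma:=\min\{1,s-k-2\}$. Suppose that $\nabla^2V_{\theta^*}(z^j)$ is nonsingular for all $j$ in an infinite set $K$.

For $j\in K$, let $p_j$ be the coordinate given by Lemma 3.2 at $z^j$, and choose $q_j\in\{q',q''\}$ belonging to a different player than $p_j$. Let $\chi_j\in C^\infty(\mathbb R)$ be supported within distance $2r_j$ of $z^j_{q_j}$ and equal to one within distance $3r_j/2$.

The conclusion of Lemma 3.3 fails at $z^j$, and bounded subsets of $C^{k+2,\sigma}(B_j)$ are relatively compact in $C^{k+2}(B_j)$. Hence the functions $V_{\theta^*[h]}$, formed with $p_j$ and $q_j$, are unbounded in $C^{k+2,\sigma}(B_j)$ as $h$ ranges over any neighbourhood of 0 in $\mathcal H$. Choose $h_j\in\mathcal H$ with
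$$\|\chi_jh_j\|_{C^j(\mathbb R)}\le2^{-j},\qquad\|V_{\theta^*[h_j]}\|_{C^{k+2,\sigma}(B_j)}\ge j.$$

For every $j\in K$, add $x_{p_j}(\chi_jh_j)(x_{q_j})$ to the objective function of the player who controls $x_{p_j}$. The resulting series converge in $C^\infty$, and each term is linear in that player's variables. We therefore obtain a game $\tilde\theta$.

By (6) and the disjointness of the intervals, $\tilde\theta$ and $\theta^*[h_j]$ are $k$-indistinguishable at every point of $B_j$. Thus $\|V_{\tilde\theta}\|_{C^{k+2,\sigma}(B_j)}\ge j$ for all $j\in K$. The balls $B_j$ lie in one bounded set, so this contradicts $V_{\tilde\theta}\in\mathrm{Lip}^s$.

*Step 4: growth.* Let $d$ be a unit vector in the kernel of $\nabla^2V_{\theta^*}(z^j)$. The nonnegative function $t\mapsto V_{\theta^*}(z^j+td)$ vanishes at 0 together with its first two derivatives. If $s>3$, nonnegativity forces the third derivative to vanish as well. Taylor's formula gives (9). □

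## 4 Reformulations of Optimal Smoothness

We now construct reformulations that attain these bounds. For a given game, write
$$r(x):=\rho(x,F(x)).$$
This function vanishes exactly at the equilibria. The first two constructions have order 0.

**Lemma 4.1** *For every $s\ge2$, $V_\theta:=r^s$ defines a $C^1$-continuous reformulation of order 0 and class $\mathrm{Lip}^s$ with growth exponent $s$.*

**Proof.** The function $V_\theta$ is the composition of $x\mapsto(x,F(x))$ with the fixed function $\rho^s$ of Lemma 2.3. The growth estimate follows from (2) and Lemma 2.4, since $F$ is strongly monotone near a regular equilibrium. □

The next construction uses least-squares multipliers, a familiar device from exact penalty methods, cf. [5].

**Lemma 4.2** *If LICQ holds at every point of $X$, there is a reformulation of order 0 with growth exponent 4 such that every $V_\theta$ is $C^\infty$.*

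**Proof.** For $I\subseteq\{1,\dots,m\}$, define the following smooth functions of $x$:
$$A_I:=\nabla g_I,\qquad\Delta_I:=\det(A_I^TA_I),\qquad\mu^I:=-\operatorname{adj}(A_I^TA_I)A_I^TF,$$
$$R_I:=\|\Delta_IF+A_I\mu^I\|^2+\sum_{i\in I}(\mu_i^Ig_i)^2,$$
with $\Delta_\emptyset=1$ and $R_\emptyset=\|F\|^2$. Put
$$V_\theta:=E(r)+\sum_I\Delta_IR_I\prod_{i\notin I}E(-g_i).$$
This function is $C^\infty$, its value at $x$ is determined by $x$ and $F(x)$, and it is positive outside the set of equilibria.

Let $x$ be an equilibrium with $\Delta_I(x)\prod_{i\notin I}E(-g_i(x))\ne0$. Then $I$ contains all active indices and $A_I$ has full column rank. The KKT multiplier $\lambda$ satisfies $\mu^I=\Delta_I\lambda_I$, so $R_I(x)=0$. Hence $V_\theta$ vanishes at every equilibrium.

Now let $x^*$ be regular, let $I=I_0$, and put $\lambda(x):=\mu^I(x)/\Delta_I(x)$. For $x$ near $x^*$,
$$V_\theta(x)\ge c\Big(\|F(x)+A_I(x)\lambda(x)\|^2+\sum_{i\in I}\lambda_i(x)^2g_i(x)^2\Big),\tag{10}$$
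and the set $J:=\{i\in I\mid|g_i(x)|\le|\lambda_i(x)|\}$ contains $I\setminus I_{00}$. For each of the finitely many such sets, the map
$$\Phi_J(x,\lambda):=\big(F(x)+A_I(x)\lambda,\ g_J(x),\ \lambda_{I\setminus J}\big)$$
vanishes at $(x^*,\lambda^*)$. Its Jacobian there is nonsingular, by LICQ and the positive definiteness of $M$. Together with (10), this gives
$$\|x-x^*\|\le C\|\Phi_J(x,\lambda(x))\|\le C\,V_\theta(x)^{1/4}.\qquad\square$$

It remains to combine $C^{k+1,1}$ smoothness with quadratic growth. We solve the variational inequality for the Taylor polynomial of $F$; for $k=1$ this is Josephy's Newton step [11]. We then average the solution over polynomial perturbations that are as large as the Taylor remainder. No constraint qualification is needed.

**Theorem 4.3** *For every $k\ge1$, there is a $C^{k+1}$-continuous reformulation of order $k$ and class $C^{k+1,1}$ with growth exponent 2.*

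**Proof.** Let $\mathcal R$ be the set of pairs $(\bar x,\bar P)\in\mathbb R^n\times\mathcal P$ that satisfy the assumptions of Theorem 2.5. Fix a Euclidean norm on $\mathcal P$ and a smooth probability density $\varphi$ supported in its unit ball.

*Step 1: a local averaged solution.* Fix $(\bar x,\bar P)\in\mathcal R$, with $S$ and $\mathcal N$ as in Theorem 2.5. For $Q\in\mathcal P$ and $r>0$, put
$$Q_{x,r}(y):=r^{k+1}Q\Big(\frac{y-x}r\Big).$$
For bounded $x$ and $Q$, the coefficients of $Q_{x,r}$ are $O(r)$ as $r\to0$. Using this and Lemma 2.4, choose a bounded open neighbourhood $U$ of $(\bar x,\bar P)$ such that all $(x,P)\in U$, with $r=\rho(x,P(x))$, satisfy
$$r\le1,\qquad P\in\mathcal N,\qquad\|x-S(P)\|\le Cr,\tag{11}$$
and $P+Q_{x,r}\in\mathcal N$ whenever $r>0$ and $\|Q\|\le2$. For such $Q$, (3) and (11) give
$$\|S(P+Q_{x,r})-S(P)\|\le Lr^{k+1}\Big\|Q\Big(\frac{S(P)-x}r\Big)\Big\|\le Cr^{k+1}.\tag{12}$$
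Define
$$T(x,P):=\int_{\mathcal P}S(P+Q_{x,r})\,\varphi(Q)\,dQ\quad\text{if }r>0,\qquad T(x,P):=x\quad\text{if }r=0.$$
Then $\|x-T(x,P)\|\le Cr$, and $T$ is continuous on $U$.

*Step 2: derivative estimates.* Given a game, let $P_x$ be the Taylor polynomial of $F$ of degree $k$ at $x$. On the open set $\Omega:=\{x\mid(x,P_x)\in U\}$, put $t(x):=T(x,P_x)$. We claim that $t$ is smooth where $r(x)>0$, and that
$$\|D^jt(x)\|\le C(K)\,r(x)^{k+1-j}\qquad(1\le j\le k+2).\tag{13}$$
Here $K$ is any bound for the derivatives of $F$ of order at most $2k+2$ at $x$, and $C(K)$ does not otherwise depend on the game or on $x$.

Fix $x_0\in\Omega$ with $r_0:=r(x_0)>0$, and define
$$\eta(z):=\frac{r(x_0+r_0z)}{r_0},\qquad G(w):=\frac{(F-P_{x_0})(x_0+r_0w)}{r_0^{k+1}}.$$
We have $\eta(0)=1$. By (2) and $r_0\le1$, the derivatives of $\eta$ at 0 up to order $k+2$ are bounded by $C(K)$. The derivatives of $G$ at 0 vanish up to order $k$ and are bounded by $K$ up to order $2k+2$.

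Let $B_z\in\mathcal P$ be the Taylor polynomial of $G$ at $z$, and define a linear map $L_z$ on $\mathcal P$ by
$$(L_zQ)(w):=\eta(z)^{k+1}Q\Big(\frac{w-z}{\eta(z)}\Big).$$
Then $B_0=0$ and $L_0$ is the identity. The $z$-derivatives of $B_z$ and $L_z$ at 0 up to order $k+2$ are bounded by $C(K)$. For $x=x_0+r_0z$, we have the identity
$$P_x+Q_{x,r(x)}=P_{x_0}+(B_z+L_zQ)_{x_0,r_0}.$$
For small $z$, the substitution $R=B_z+L_zQ$ therefore yields
$$t(x_0+r_0z)-S(P_{x_0})=\int_{\|R\|\le2}\big[S(P_{x_0}+R_{x_0,r_0})-S(P_{x_0})\big]\frac{\varphi\big(L_z^{-1}(R-B_z)\big)}{|\det L_z|}\,dR.$$
The bracket does not depend on $z$ and is $O(r_0^{k+1})$ by (12). The remaining factor is smooth in $z$, and its derivatives at 0 up to order $k+2$ are bounded by $C(K)$. Differentiation under the integral proves (13).

*Step 3: a local merit function.* Put $e(x):=x-t(x)$ and $u:=\|e\|^2$. Where $r>0$, we have
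$$\|e\|\le Cr,\qquad\|D^je\|\le C(K)\ \ (1\le j\le k+1),\qquad\|D^{k+2}e\|\le C(K)/r.$$
By the Leibniz rule, all derivatives of $u$ up to order $k+2$ are bounded there by $C(K)$.

Suppose that $x^*\in\Omega$ and $r(x^*)=0$. Then $x^*=S(P_{x^*})$ by (11), and (3) gives
$$\|S(P_x)-x^*\|\le L\|P_x(x^*)-F(x^*)\|=O(\|x-x^*\|^{k+1}).$$
Since $r(x)=O(\|x-x^*\|)$, (12) shows that $t(x)=x^*+O(\|x-x^*\|^{k+1})$. Hence
$$u(x)=\|x-x^*\|^2+O(\|x-x^*\|^{k+2}).\tag{14}$$
As $k\ge1$, the point $x^*$ is an isolated zero of $u$, and thus of $r$. Because $n\ge2$, any segment in a ball about $x^*$ is a limit of segments avoiding $x^*$. The derivatives of $u$ up to order $k+1$ are therefore Lipschitz on a punctured ball and extend to $x^*$. So $u\in C^{k+1,1}(\Omega)$.

Choose a smooth $\chi\ge0$ with compact support in $U$ and $\chi(\bar x,\bar P)>0$. Put $v(x):=\chi(x,P_x)u(x)$ on $\Omega$ and $v:=0$ elsewhere. Then $v(x)$ is a fixed continuous function of $(x,P_x)$, is nonnegative, and vanishes at all equilibria. Moreover,
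$$\|v\|_{C^{k+1,1}(B)}\le C(K)\tag{15}$$
on every ball $B$ on which the derivatives of $F$ up to order $2k+2$ are bounded by $K$.

*Step 4: summation.* Countably many of the open sets $\{\chi>0\}$ cover $\mathcal R$. Let $v_1,v_2,\dots$ be the corresponding functions. Let $C_i(K)\ge1$ be their constants in (15), chosen nondecreasing in $K$. Define
$$V_\theta:=E(r)+\sum_{i\ge1}\frac{v_i}{2^i\,C_i(i)}.$$
The weights do not depend on the game. For a given game and ball, the terms with $i\ge K$ have $C^{k+1,1}$ norm at most $2^{-i}$. Hence $V_\theta\in C^{k+1,1}$. Its zeros are the equilibria, and $V_\theta(x)$ depends only on $(x,P_x)$.

If $x^*$ is a regular equilibrium, then $(x^*,P_{x^*})\in\mathcal R$. One of the cut-off functions is positive at this pair, and (14) gives quadratic growth.

Finally, along a convergent sequence of games, one bound $K$ serves on each ball. The merit functions then converge pointwise and are bounded in $C^{k+1,1}$ on that ball. By the Arzelà-Ascoli theorem, they converge in $C^{k+1}$. □

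We can now state the central result of the paper.

**Theorem 4.4** *Let Assumption 1.1 hold, let LICQ hold at every point of $X$, and suppose that $X$ is not a Cartesian product. Let $k\ge0$ be an integer and $s\ge2$. Then the smallest growth exponent of a reformulation of order $k$ and class $\mathrm{Lip}^s$ is $2$ if $s\le k+2$, and $\min\{s,4\}$ if $s>k+2$.*

**Proof.** A nonnegative $C^{1,1}$ function is $O(\|x-x^*\|^2)$ near each zero $x^*$, so no exponent below 2 occurs. For $s\le k+2$, the exponent 2 is attained by Lemma 4.1 if $k=0$ and by Theorem 4.3 if $k\ge1$. For $s>k+2$, Theorem 3.5 gives the lower bound. Lemmas 4.1 and 4.2 attain it, since a reformulation of order 0 also has order $k$. □

## 5 Newton's Method

The same threshold governs the classical Newton step
$$\mathsf N(x):=x-\nabla^2V_\theta(x)^{-1}\nabla V_\theta(x).$$

**Theorem 5.1** *(a) For the reformulations of Theorem 4.3, Newton's method converges locally quadratically to every regular equilibrium. Neither strict complementarity nor a constraint qualification is required.*

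*(b) In the situation of Theorem 3.5, let $\kappa=\min\{s,4\}$, and let $z^j$ satisfy (9). Suppose that the Newton step for $V_{\theta^*}$ is defined on a punctured neighbourhood of $z^j$ and satisfies $\|\mathsf N(x)-z^j\|\le\zeta\|x-z^j\|$ there. Then*
$$\zeta\ge\frac{\kappa-2}{\kappa-1}.$$
*In particular, $\zeta\ge2/3$ if $s\ge4$.*

**Proof.** (a) The Hessian is locally Lipschitz, and it is positive definite at the equilibrium by quadratic growth. The classical convergence theorem applies.

(b) Write $V=V_{\theta^*}$, and assume that $z^j=0$ and $\zeta<1$. Let the hypothesis hold for $0<\|x\|\le R$. On the sphere $\|x\|=R$, we have $\mathsf N(x)\ne x$, and hence $\|\nabla V\|\ge c$.

For $0<\|x_0\|<R$, follow a solution of $\dot x=x-\mathsf N(x)$ starting at $x_0$, which exists by Peano's theorem. Along it,
$$\frac d{dt}\|x\|\ge(1-\zeta)\|x\|,\qquad\nabla V(x(t))=e^t\nabla V(x_0).$$
It thus reaches the sphere after a time of at most $(1-\zeta)^{-1}\log(R/\|x_0\|)$. Consequently,
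$$\|\nabla V(x_0)\|\ge c\,\|x_0\|^{1/(1-\zeta)}.\tag{16}$$

By (9), there is $C_0>0$ with $V(td)\le C_0t^\kappa$ for small $t>0$. Let $y_t$ minimize $V(y)+4C_0t^{\kappa-2}\|y-td\|^2$ over $\mathbb R^n$. Comparison with $y=td$ gives $\|y_t-td\|\le t/2$. The optimality condition then gives $\|\nabla V(y_t)\|\le4C_0t^{\kappa-1}$. Since $t/2\le\|y_t\|\le3t/2$, (16) forces $1/(1-\zeta)\ge\kappa-1$. □

## 6 Final Remarks and Discussion

The missing second derivative in [7, 8] reflects the information that the merit function uses. Under the assumptions of Theorem 4.4, no function of the unilateral gains $\Psi(x,\cdot)$ has a better Hölder class than $C^{1,1}$ for all games while keeping quadratic growth. For continuous reformulations of order $k$, Theorems 3.4 and 4.3 and Lemma 4.1 place the limit between $C^{k+1,1}$ and $C^{k+2}$.

The constructions in Section 4 serve to show that the bounds are attained. We do not claim that they are cheap to evaluate, or that all of their stationary points are equilibria.

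Definition 2.1 does not cover merit functions with auxiliary variables, or those that evaluate $\Psi(x',\cdot)$ at further points $x'\ne x$. It also excludes constrained reformulations, which need to be nonnegative on $X$ only. For these, the gradient need not vanish at an equilibrium, so Step 4 of Lemma 3.3 does not apply as it stands. The corresponding thresholds are not determined here.
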